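\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Minimax Rate of Differentially Private Trace Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $(\epsilon,\delta)$-differentially private learning of $d\times d$ matrix predictors with convex Lipschitz losses, where the comparator has bounded trace norm and the features have bounded operator norm. This is the matrix analogue of $\ell_1$-constrained linear prediction, and it includes the learning of quantum states. We show that the optimal excess population risk from $n$ examples is, up to logarithmic factors,
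\[
\frac1{\sqrt n}+\min\left\{1,\ \frac{(d+n\epsilon)^{1/6}}{(n\epsilon)^{2/3}},\ \frac{d}{n\epsilon}\right\}.
\]
Earlier bounds matched only for $n\epsilon\gtrsim d^2$. In particular, privately learning a $q$-qubit state to mean absolute error $\alpha\ge2^{-q}$ takes $\tilde\Theta\big((2^{q/4}\alpha^{-3/2}+\alpha^{-2})/\epsilon\big)$ examples. Our algorithm releases a noisy low-rank sketch of a regularized minimizer. It then re-expresses the sketching error as a new model that is less sensitive to the data than the original one, and repeats. Our lower bounds hold for arbitrary predictors, and the privacy term is necessary even with noiseless labels.
\end{abstract}

\section{Introduction}

Norm constraints make it possible to learn linear predictors from far fewer examples than there are parameters. For the Euclidean norm and the $\ell_1$ norm, this remains true under differential privacy (DP), and the optimal rates are known. For matrices the standard constraint is the trace norm, which is used in matrix sensing, low-rank regression and quantum tomography. Without privacy, trace-norm constraints and $\ell_1$ constraints give the same rate, $\tilde\Theta(1/\sqrt n)$.

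This paper determines the private rate for the trace norm, jointly in the sample size, the dimension and the privacy parameter.

\subsection{Related Work}

Dimension-independent bounds for private generalized linear models (GLMs) go back to \cite{JT14}. For Lipschitz losses in Euclidean geometry, the optimal privacy term is $\min\{1/\sqrt{n\epsilon},\sqrt{\mathrm{rank}}/(n\epsilon)\}$ \cite{SSTT21,ABGMU22}. In $\ell_1$ geometry, excess risk $\tilde O(1/\sqrt{n\epsilon})$ is attainable \cite{BGM21}.

Trace-norm constraints were considered in \cite{TTZ14}. For features of bounded operator norm, the framework of \cite{GLLST23} gives $\tilde O(1/\sqrt n+d/(n\epsilon))$, and treating the matrices as vectors and applying \cite{ABGMU22} gives $\tilde O(\sqrt{d/(n\epsilon)})$. Both bounds are vacuous for $n\epsilon\le d$. The Euclidean lower bounds transfer to this setting (Lemma~\ref{lem:pauli}), but they meet the upper bounds only at $n\epsilon\approx d^2$.

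Quantum states can be learned with $O(\log d)$ examples or mistakes at constant accuracy \cite{Aar07,ACHKN18}. Arunachalam, Quek and Smolin \cite{AQS21} asked what can be learned privately in this model. They showed that the usual conversion from stability to approximate DP breaks down, which leaves the optimal sample complexity undetermined. General results do not supply it either. The conversion from online to private regression in \cite{Gol21} requires a growth condition and has exponential cost, and no such conversion exists for partial concept classes \cite{MSY26}. Pure DP is tied to one-way communication \cite{FX15,AQS21}, and estimating an expectation value of a state to constant accuracy takes about $\sqrt d$ bits of communication \cite{Raz99,GKKRW07,GS19}.

\subsection{Our Contributions}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
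\hline
 & $n\epsilon\le d^{1/4}$ & $d^{1/4}\le n\epsilon\le d$ & $d\le n\epsilon\le d^2$ & $n\epsilon\ge d^2$\\
\hline\hline
UB from \cite{ABGMU22,GLLST23} & $1$ & $1$ & $d/(n\epsilon)$ & $d/(n\epsilon)$\\
\hline
UB (Theorems~\ref{thm:low}, \ref{thm:high}) & $1$ & $d^{1/6}/(n\epsilon)^{2/3}$ & $1/\sqrt{n\epsilon}$ & $d/(n\epsilon)$\\
\hline
LB (Theorem~\ref{thm:lower}) & Tight & Tight & Tight & Tight\\
\hline
\end{tabular}
\caption{Upper bounds (UB) and lower bounds (LB) on the privacy term, with logarithmic factors omitted. The excess risk is this term plus the non-private rate $1/\sqrt n$.}
\label{tab:rates}
\end{table}

\paragraph{Upper bound.}
Our main result is an algorithm with excess risk
\[
\tilde O\left(\frac{d^{1/6}}{(n\epsilon)^{2/3}}+\frac1{\sqrt{n\epsilon}}\right)
\]
for every convex Lipschitz loss and every data distribution. The Euclidean rate is therefore reached as soon as $n\epsilon\ge d$, although the model has $d^2$ parameters. If the features have rank at most $r$, then $d^{1/6}$ improves to $r^{1/6}$. The output is a linear predictor, but its trace norm may be large. We have not optimized the logarithmic factors.

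\paragraph{Lower bound.}
We prove a matching lower bound for $\delta=O(1/n)$ in each regime of Table~\ref{tab:rates}. It applies to learners that output arbitrary functions.

\paragraph{Quantum states.}
The two bounds give the private sample complexity of learning quantum states, with the optimal exponents of both the dimension and the accuracy (Corollary~\ref{cor:quantum}).

\subsection{Techniques}

\paragraph{Upper bounds.}
Take $\epsilon=1$ and ignore logarithms. Write the predictor as a density matrix $\rho$, and fit it with entropy regularization of weight $\lambda$. The excess risk is about $\lambda$, and $\sqrt\rho$ has Frobenius sensitivity $\sigma\approx1/(\lambda n)$. Two standard tools for Euclidean GLMs, output perturbation \cite{JT14,ABGMU22} and random projection \cite{ABGMU22}, can now be applied to $\sqrt\rho$. We draw $k$ Gaussian \emph{probes} $v=\sqrt\rho\,g$, add noise, and predict with the average of $v^*Xv$. This is a noisy trace estimator \cite{Hut89}, and its variance resembles that of the sketches in \cite{GS19}. The error is about
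\[
\lambda+\sigma+\frac1{\sqrt k}+\sigma^2\sqrt{kd},
\]
which is $d^{1/8}/\sqrt n$ for the best $\lambda$ and $k$. To reach $d^{1/6}/n^{2/3}$, we have to keep $k$ polylogarithmic and still remove the term $1/\sqrt k$.

We start with many probes and repeatedly discard a random half. As in multilevel Monte Carlo \cite{Gil08}, the sketching error becomes a sum of differences between consecutive levels. The difference at level $k$ is an average of $k$ terms with independent random signs. It is therefore enough to approximate each term to accuracy $\lambda\sqrt k$, provided the approximation is made before the signs are drawn. Lower accuracy allows heavier regularization. So if we relearn the terms on fresh examples, the sketching error is represented by a state that is \emph{less sensitive} than $\rho$. That state can afford a larger sketch, and we iterate.

Relearning needs labels, and those must be produced privately from the current state. Independent Gaussian noise would cost about $\sigma\sqrt n$ per label, which is too much. We use the quadratic dependence of the labels on the probes to reduce this to $\sigma+\sigma^2\sqrt n$. Privately relabeling examples that are themselves private also appears in \cite{BNS15}, and the guarantee we need from the labels is a form of joint DP \cite{KPRU14}.

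\paragraph{Lower bounds.}
Our features are noisy versions of the hidden matching measurements of \cite{GKKRW07}, with Gaussian hidden vectors and signal strength $\beta$. Gaussian hypercontractivity shows that a private output carries about $(n\epsilon\beta)^2$ bits about the hidden vectors. The Fourier argument of \cite{GKKRW07} shows that prediction requires about $\sqrt d/\beta$ bits. Equating the two gives $\beta\approx d^{1/6}/(n\epsilon)^{2/3}$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(nd/\delta)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For Hermitian matrices, $\ip{W}{X}=\tr(WX)$. A complex standard Gaussian vector $G$ has independent $N(0,1)$ real and imaginary parts, so that $\mathrm{Re}\ip{G}{u}\sim N(0,\|u\|^2)$.

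\paragraph{Trace regression.}
An example is a pair $(X,y)$, where $X$ is a Hermitian $d\times d$ matrix with $\|X\|\le1$. The loss $\phi(\cdot,y):\R\to\R$ is convex and $1$-Lipschitz for each $y$. A predictor $h$ has risk $L(h)=\E_{(X,y)\sim\cD}\,\phi(h(X),y)$, and we identify a matrix $W$ with the predictor $\ip W\cdot$. The excess risk of $h$ is $L(h)-\min_{\|W\|_1\le1}L(W)$. The zero predictor has excess risk at most $1$. We call $\cD$ \emph{realizable} if $y=\ip WX$ almost surely for some $W$ with $\|W\|_1\le1$.

\paragraph{States.}
A \emph{state} is a positive semidefinite matrix of unit trace. Let $D=2d$ and $\bar X=X\oplus(-X)$. If a Hermitian $D\times D$ matrix $A$ has diagonal blocks $A_{11},A_{22}$, then $\ip A{\bar X}=\ip{A_{11}-A_{22}}X$. The state $\iota=I/D$ always predicts zero.

The predictors $X\mapsto\ip\rho{\bar X}$ given by states on $\CC^D$ are exactly those with $\|W\|_1\le1$. Indeed, $\|\rho_{11}-\rho_{22}\|_1\le1$, and $W=W_+-W_-$ is represented by $(W_+\oplus W_-)+(1-\|W\|_1)\iota$. Let $\Pi$ be the unitary that swaps the two blocks. We write $\rho^{[+1]}=\rho$ and $\rho^{[-1]}=\Pi\rho\Pi$, so that $\ip{\rho^{[s]}}{\bar X}=s\ip\rho{\bar X}$.

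\paragraph{Differential privacy.}
Two random variables are \emph{$(\epsilon,\delta)$-close} if, for every event, its probability under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-DP if replacing one input example gives $(\epsilon,\delta)$-close outputs. We use post-processing, basic composition and group privacy \cite{DR14}. We also use amplification: running a $(1,\delta)$-DP algorithm on a uniformly random subset of $n'$ out of $n$ examples is $((e-1)n'/n,\delta)$-DP \cite{BBG18}.

\paragraph{Regularized fits.}
For $k$-tuples of states $\omega=(\omega_1,\dots,\omega_k)$ and $\omega'$ on $\CC^D$, define the Hellinger distance by
\[
\hel(\omega,\omega')^2=\frac1k\sum_{l=1}^k\big\|\sqrt{\omega_l}-\sqrt{\omega'_l}\big\|_F^2 .
\]
Given $N$ examples and a convex loss on tuples, the \emph{$\lambda$-regularized fit} is the tuple that minimizes the average loss plus $\frac\lambda k\sum_l\tr(\omega_l\log\omega_l)$. The next lemma is the stability argument of \cite{BE02} in this metric. Its proof is in Appendix~\ref{app:utility}.

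\begin{lemma}\label{lem:fit}
Suppose the loss is convex and $\Lambda$-Lipschitz with respect to $\hel$. Replacing one example moves the $\lambda$-regularized fit by at most $\Lambda/(\lambda N)$ in $\hel$. For i.i.d.\ examples, its expected population loss exceeds that of any fixed tuple by at most $\lambda\log D+\Lambda^2/(\lambda N)$.
\end{lemma}

\section{Upper Bounds}\label{sec:upper}

\subsection{Low dimensional regime}

For $d^2\le n\epsilon$, a known result suffices. Consider convex losses on a compact convex subset of $\R^p$ that are $1$-Lipschitz in some norm. Suppose the set carries a function of range $\Theta$ that is $1$-strongly convex in that norm. Then \cite{GLLST23} gives an $(\epsilon,\delta)$-DP algorithm with expected excess risk $O\big(\sqrt\Theta\,(1/\sqrt n+\sqrt{p\log(1/\delta)}/(n\epsilon))\big)$. The trace-norm ball has $p=d^2$ and $\Theta=O(\log d)$.

\begin{theorem}[\cite{GLLST23}]\label{thm:low}
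There is an $(\epsilon,\delta)$-DP algorithm for trace regression with expected excess risk $\tilde O(1/\sqrt n+d/(n\epsilon))$.
\end{theorem}

\subsection{High dimensional regime}

Let $t$ be the smallest power of two that is at least $C\log(nd/\delta)$, where $C$ is a large absolute constant. We describe two subroutines and then the learner.

\paragraph{Private quadratic forms.}
Let $O_1,\dots,O_m$ be Hermitian matrices of norm at most $1$, and let $\sigma>0$. For a vector $v$, define $Q_\sigma(v)\in\R^m$ by
\begin{equation}\label{eq:Q}
Q_\sigma(v)_a=\ip v{O_av}+2\sigma\,\mathrm{Re}\ip G{O_av}+\tau\xi_a,\qquad \tau=3\sigma^2\sqrt{tm}.
\end{equation}
Here $G$ is a complex standard Gaussian vector shared by all coordinates, and $\xi\sim N(0,I_m)$ is independent of $G$. The shared noise hides the first-order effect of a change in $v$. The independent noise only has to hide a second-order remainder.

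\begin{lemma}\label{lem:quad}
If $\|v-v'\|\le\kappa\sigma$ with $\kappa\le1$, then $Q_\sigma(v)$ and $Q_\sigma(v')$ are $(3\kappa\sqrt t,\,4e^{-t/4})$-close. So are $v+\sigma G$ and $v'+\sigma G$.
\end{lemma}

\paragraph{Relearning a halving step.}
Let $v_1,\dots,v_{2k}\in\CC^D$ be probes, with $k$ a power of two. Given signs $s\in\{\pm1\}^k$, \emph{halving} keeps $v_{2l}$ if $s_l=1$ and $v_{2l-1}$ otherwise. This decreases the average of $v^*\bar Xv$ over the probes by
\begin{equation}\label{eq:halve}
f(X,s)=\frac1{2k}\sum_{l=1}^ks_l\big(v_{2l-1}^*\bar Xv_{2l-1}-v_{2l}^*\bar Xv_{2l}\big)=\ip{\mathbf v}{O(X,s)\mathbf v},
\end{equation}
where $\mathbf v=(v_1,\dots,v_{2k})/\sqrt{2k}$ and $O(X,s)=\bigoplus_ls_l(\bar X\oplus-\bar X)$. Algorithm~\ref{alg:relearn} learns $f$ as a function of both $X$ and $s$. Each feature is labeled under $b$ orthogonal sign vectors, which reduces its influence by a factor of $\sqrt b$.

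\begin{algorithm}[h]
\caption{Relearn}\label{alg:relearn}
\begin{algorithmic}[1]
\REQUIRE Probes $v_1,\dots,v_{2k}$, features $X_1,\dots,X_N$, batch size $b\le k$, parameters $\lambda,\sigma$
\STATE For each $i\in[N]$, form $R_i\in\{\pm1\}^{b\times k}$ from the first $b$ rows of the $k\times k$ Walsh--Hadamard matrix by multiplying its columns by fresh uniform signs
\STATE Compute $Q_\sigma(\mathbf v)$ for the $Nb$ matrices $O(X_i,s)$, where $s$ ranges over the rows of $R_i$. Let $Z_i\in\R^b$ be the coordinates belonging to $i$
\STATE Let $\omega$ be the $\lambda$-regularized fit to $(X_i,R_i,Z_i)_{i\le N}$ for the loss
\[
\ell(\omega;X,R,Z)=\frac1b\sum_{a=1}^b\Big|\frac1k\sum_{l=1}^kR_{al}\ip{\omega_l}{\bar X}-\frac{Z_a}t\Big|
\]
\ENSURE $\omega=(\omega_1,\dots,\omega_k)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relearn}
Algorithm~\ref{alg:relearn} has the following properties.
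\begin{enumerate}
\item[(a)] With the probes and the internal randomness fixed, replacing one feature moves $\omega$ by at most $2/(\lambda N\sqrt b)$ in $\hel$.
\item[(b)] Let $\rho$ be a state and $v_l=\sqrt\rho\,g_l$ with $g_l\sim N(0,I_D)$. Let $X,X_1,\dots,X_N$ be identically distributed and let $s$ be uniform on $\{\pm1\}^k$. If all these variables are independent, then
\[
\E\Big|f(X,s)-\frac tk\sum_{l}s_l\ip{\omega_l}{\bar X}\Big|\le3e^{-t/8}+4\sigma+6\sigma^2\sqrt{tNb}+t\lambda\log D+\frac{4t}{\lambda Nb}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Iterated sketching.}
Let $r$ be a bound on $\|X\|_F^2$. One can always take $r=d$. If $n<t$, we output zero. Otherwise, set
\begin{equation}\label{eq:params}
\begin{gathered}
N=\lfloor n/t\rfloor,\qquad\lambda=\frac{(r+N)^{1/6}}{N^{2/3}},\qquad\lambda_j=\lambda t^{-2j},\qquad b_j=t^{12j},\\
\Delta_j=\frac{2}{\lambda_jN\sqrt{b_j}}=\frac{2t^{-4j}}{\lambda N},\qquad\sigma_j=3t^2\Delta_j .
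\end{gathered}
\end{equation}
Let $J\ge0$ be the least integer with $b_{J+1}\ge n^2$, and let $M=b_{J+1}$. Since $M\le t^{12}n^2$, a large enough $C$ ensures that
\begin{equation}\label{eq:t}
J+1\le\log_2M\le t-1,\qquad\log D\le t,\qquad 6te^{-t/4}\le\delta,\qquad3e^{-t/8}\le M^{-1/2}.
\end{equation}

\begin{algorithm}[h]
\caption{Iterated Sketching}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, loss $\phi$, parameters \eqref{eq:params}
\STATE Take disjoint blocks $S_0,\dots,S_J$ of $S$, each of size $N$
\STATE Let $\rho_0$ be the $\lambda$-regularized fit to $S_0$ for the loss $\phi(\ip\rho{\bar X},y)$
\FOR{$j=0$ to $J$}
\STATE Draw $M$ probes $\sqrt{\rho_j}\,g$, with independent $g\sim N(0,I_D)$
\FOR{each power of two $k$ with $b_{j+1}\le k\le M/2$, in decreasing order}
\STATE $\omega=\mathrm{Relearn}(\text{the current $2k$ probes},\ \text{features of }S_{j+1},\ b_{j+1},\ \lambda_{j+1},\ \sigma_j)$
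\STATE Draw uniform $s\in\{\pm1\}^k$, halve the probes using $s$, and set $\pi_{j,k}=\frac1k\sum_l\omega_l^{[s_l]}$
\ENDFOR
\STATE Let $V_j$ have as columns the $b_{j+1}$ remaining probes, divided by $\sqrt{b_{j+1}}$
\STATE $Y_j=V_j+\sigma_jG_j$, where $G_j$ is a complex standard Gaussian matrix
\STATE Pad the list $(\pi_{j,k})_k$ to length $t$ with copies of $\iota$, and let $\rho_{j+1}$ be its average
\ENDFOR
\ENSURE The linear predictor $h(X)=\sum_{j=0}^Jt^{2j}\ip{Y_jY_j^*}{\bar X}$
\end{algorithmic}
\end{algorithm}

At $j=J$ the inner loop of Algorithm~\ref{alg:main} is empty, so $\rho_{J+1}=\iota$.

\begin{theorem}\label{thm:high}
Algorithm~\ref{alg:main} is $(1,\delta)$-DP. Given $n$ i.i.d.\ examples with $\|X\|_F^2\le r$, its expected excess risk is
\[
O\left(\log^{14}(nd/\delta)\,\frac{(r+n)^{1/6}}{n^{2/3}}\right).
\]
Consequently, running it on $\lfloor n\epsilon/2\rfloor$ randomly chosen examples is $(\epsilon,\delta)$-DP and has expected excess risk $\tilde O\big(r^{1/6}/(n\epsilon)^{2/3}+1/\sqrt{n\epsilon}\big)$.
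\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:high}.}
An example in $S_j$ moves $\rho_j$ by at most $\Delta_j$. The rest of the algorithm sees $\rho_j$ only through the mechanisms of Lemma~\ref{lem:quad}, which gives privacy.

For accuracy, stage $j$ ensures that $\rho_j\approx Y_jY_j^*+t^2\rho_{j+1}$ as predictors. These relations telescope, with the error of stage $j$ weighted by $t^{2j}$. The main error terms are $\lambda_{j+1}$ and $\sigma_j^2\sqrt{b_{j+1}}(\sqrt r+\sqrt N)$. In the latter, $\sqrt r$ comes from the release and $\sqrt N$ from the labels. By \eqref{eq:params}, the weighted terms do not grow with $j$. The total error is $\tilde O(\lambda+\sqrt{r+N}/(\lambda N)^2)=\tilde O(\lambda)$. Appendix~\ref{app:upper} has the full proof.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\delta\le1/(2000n)$ and $\phi(z,y)=|z-y|$. For every $(\epsilon,\delta)$-DP algorithm, which may output an arbitrary predictor, there is a realizable distribution on which its expected excess risk is
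\[
\Omega\left(\min\left\{1,\ \frac{d^{1/6}}{(n\epsilon)^{2/3}\log d}+\frac1{\sqrt{n\epsilon}},\ \frac d{n\epsilon}\right\}\right).
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.}
The terms $1/\sqrt{n\epsilon}$ and $d/(n\epsilon)$ come from embedding a Euclidean problem through Pauli matrices. For the remaining term, we first reduce to $N\approx n\epsilon$ examples and a constant privacy parameter.

Draw hidden vectors $\theta,\eta\sim N(0,I_p)$ with $p\approx d/3$. An example consists of a sign $s$, a random permutation $\pi$, and noisy signs of the products $s\beta\theta_a\eta_{\pi(a)}$. The task is to predict $s$. Given $\theta$ and $\eta$, privacy limits the output to $O(N)$ bits about the sample. Given only $\eta$, the sample is a linear Gaussian observation of $\theta$ with signal-to-noise ratio about $N\beta^2$. Hypercontractivity then limits the output to about $N(1+N\beta^2)$ bits about $\theta$, and likewise about $\eta$. This is too little to predict $s$ on a fresh matching. Appendix~\ref{app:lower} has the full proof.

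\medskip
The standard non-private bound $\Omega(1/\sqrt n)$ already holds for the single feature $X=I$ with slightly biased labels in $\{\pm1\}$. Combining it with Theorems~\ref{thm:low}--\ref{thm:lower} gives the minimax rate.

\begin{corollary}\label{cor:minimax}
For $\delta\le1/(2000n)$, the optimal worst-case expected excess risk of $(\epsilon,\delta)$-DP trace regression is
\[
\tilde\Theta\left(\frac1{\sqrt n}+\min\left\{1,\ \frac{(d+n\epsilon)^{1/6}}{(n\epsilon)^{2/3}},\ \frac d{n\epsilon}\right\}\right).
\]
\end{corollary}

\section{Learning Quantum States}

In the model of \cite{Aar07,AQS21}, the learner receives pairs $(E,\tr(\rho E))$. Here $\rho$ is an unknown state on $q$ qubits, and the measurement $0\preceq E\preceq I$ is drawn from an unknown distribution. We say that the learner has error $\alpha$ if $\E|h(E)-\tr(\rho E)|\le\alpha$ for every state and every distribution.

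\begin{corollary}\label{cor:quantum}
There is a constant $c>0$ with the following property. For $2^{-q}\le\alpha\le c$, error $\alpha$ is attainable under $(\epsilon,\delta)$-DP with
\[
n=\tilde O\left(\frac{2^{q/4}}{\alpha^{3/2}\epsilon}+\frac1{\alpha^2\epsilon}\right)
\]
examples. If $\delta\le1/(2000n)$, then $n=\Omega\big(2^{q/4}(q\alpha)^{-3/2}/\epsilon+\alpha^{-2}/\epsilon\big)$ examples are necessary.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:high} with $r=d=2^q$. For the lower bound, apply Theorem~\ref{thm:lower} with $d=2^{q-1}$, represent $W$ by a state as in Section~\ref{sec:prelim}, and use $E=(I+\bar X)/2$. For small $c$, the second or third entry of the minimum must be $O(\alpha)$. The second gives the claim directly. The third gives $n\epsilon=\Omega(2^q/\alpha)$, which implies the claim because $\alpha\ge2^{-q}$.
\end{proof}

\appendix

\section{Missing Proofs from Sections~\ref{sec:prelim} and \ref{sec:upper} (Upper Bounds)}\label{app:upper}

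\subsection{Utility Lemmas}\label{app:utility}

\begin{fact}\label{fact:gauss}
A centered Gaussian vector $\zeta$ satisfies $\P[\|\zeta\|^2>t\,\E\|\zeta\|^2]\le2e^{-t/4}$ and $\E\|\zeta\|^4\le3(\E\|\zeta\|^2)^2$.
\end{fact}
\begin{proof}
The ratio $\|\zeta\|^2/\E\|\zeta\|^2$ is a convex combination of squares of standard normal variables $g$. Apply Jensen's inequality with $\E e^{g^2/4}=\sqrt2$ and $\E g^4=3$, and then Markov's inequality.
\end{proof}

\begin{fact}\label{fact:hel}
For states $\rho,\rho'$, the following hold.
\begin{enumerate}
\item[(a)] $|\ip{\rho-\rho'}{\bar X}|\le2\hel(\rho,\rho')$.
\item[(b)] $\mathrm{KL}(\rho\|\rho'):=\tr\rho(\log\rho-\log\rho')\ge\hel(\rho,\rho')^2$.
\item[(c)] $\hel^2$ is jointly convex and invariant under unitary conjugation.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), write $\ip{\rho-\rho'}{\bar X}=\mathrm{Re}\tr\big((\sqrt\rho-\sqrt{\rho'})\bar X(\sqrt\rho+\sqrt{\rho'})\big)$ and use Cauchy--Schwarz. For (b), apply $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to each pair of eigenvalues of $\rho$ and $\rho'$. Then sum, weighting each pair by the squared overlap of its eigenvectors. For (c), we have $\hel^2=2-2\tr(\sqrt\rho\sqrt{\rho'})$, and this trace is jointly concave by Lieb's theorem \cite{Lie73}.
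\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $F_S$ be the regularized objective, $\omega$ a minimizer, and $\omega'$ any tuple. For $u\in(0,1)$ put $\omega^u=(1-u)\omega+u\omega'$. With $\Psi(\rho)=\tr\rho\log\rho$,
\[
\Psi(\omega^u_l)=(1-u)\Psi(\omega_l)+u\Psi(\omega'_l)-(1-u)\mathrm{KL}(\omega_l\|\omega^u_l)-u\,\mathrm{KL}(\omega'_l\|\omega^u_l).
\]
By convexity of the loss and Fact~\ref{fact:hel}(b),
\[
F_S(\omega)\le F_S(\omega^u)\le(1-u)F_S(\omega)+uF_S(\omega')-\lambda u\,\hel(\omega',\omega^u)^2.
\]
Rearranging, dividing by $u$ and letting $u\to0$ gives $F_S(\omega')-F_S(\omega)\ge\lambda\hel(\omega,\omega')^2$. In particular, the minimizer is unique.

Now let $\omega'$ be the fit to a neighboring dataset $S'$. Add the inequalities for $S$ and $S'$. All terms cancel except the losses of the two differing examples, so $2\lambda\hel(\omega,\omega')^2\le2\Lambda\hel(\omega,\omega')/N$. This proves the first claim.

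It follows that replacing an example changes the loss at any point by at most $\Lambda^2/(\lambda N)$. Swapping a training example with a test example bounds the expected generalization gap by the same quantity. Finally, $\Psi$ takes values in $[-\log D,0]$, so the empirical loss of $\omega$ exceeds that of any tuple by at most $\lambda\log D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}

We use an alignment of the noise, in the sense of \cite{ZK17}. Let $u=v'-v$, and define
\[
w_a(G)=2\sigma\,\mathrm{Re}\ip G{O_au}-\ip u{O_au},\qquad T(G,\xi)=\big(G-u/\sigma,\ \xi-w(G)/\tau\big).
\]
Expanding $v'=v+u$ gives
\[
\ip{v'}{O_av'}+2\sigma\,\mathrm{Re}\ip{G-u/\sigma}{O_av'}=\ip v{O_av}+2\sigma\,\mathrm{Re}\ip G{O_av}+w_a(G).
\]
Hence $Q_\sigma(v')$ with noise $T(G,\xi)$ equals $Q_\sigma(v)$ with noise $(G,\xi)$. The map $T$ is a volume-preserving bijection. If $\mathsf p$ is the density of $(G,\xi)$, then
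\begin{equation}\label{eq:ratio}
\log\frac{\mathsf p(G,\xi)}{\mathsf p(T(G,\xi))}=-\frac{\mathrm{Re}\ip Gu}\sigma-\frac{\ip\xi w}\tau+\frac{\|u\|^2}{2\sigma^2}+\frac{\|w\|^2}{2\tau^2}.
\end{equation}
The part of $w$ that is linear in $G$ has mean squared norm at most $4\sigma^2m\|u\|^2$. By Fact~\ref{fact:gauss} and $\|u\|\le\sigma$, except with probability $2e^{-t/4}$,
\[
\|w\|\le2\sigma\|u\|\sqrt{tm}+\|u\|^2\sqrt m\le3\sigma\|u\|\sqrt{tm}\le\kappa\tau.
\]
The first term on the right of \eqref{eq:ratio} is a centered Gaussian of variance at most $\kappa^2$. So is the second, conditionally on any $G$ with $\|w\|\le\kappa\tau$. Each exceeds $\kappa\sqrt t$ with probability at most $e^{-t/2}$.

Thus \eqref{eq:ratio} is at most $2\kappa\sqrt t+\kappa^2\le3\kappa\sqrt t$ outside an event of probability $4e^{-t/4}$. Changing variables by $T$ gives, for every event $\mathcal E$,
\[
\P[Q_\sigma(v)\in\mathcal E]\le e^{3\kappa\sqrt t}\,\P[Q_\sigma(v')\in\mathcal E]+4e^{-t/4}.
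\]
The reverse inequality is symmetric. For $v+\sigma G$, use only the first component of $T$. \qed

\subsection{Proof of Lemma~\ref{lem:relearn}}

The rows of $R$ are orthogonal, so $\|R\|=\sqrt k$. Given tuples $\omega,\omega'$, let $z_l=\ip{\omega_l-\omega'_l}{\bar X}$. By Cauchy--Schwarz and Fact~\ref{fact:hel}(a),
\[
|\ell(\omega;X,R,Z)-\ell(\omega';X,R,Z)|\le\frac{\|Rz\|}{k\sqrt b}\le\frac{\|z\|}{\sqrt{kb}}\le\frac2{\sqrt b}\,\hel(\omega,\omega').
\]
So Lemma~\ref{lem:fit} applies with $\Lambda=2/\sqrt b$. With the randomness fixed, $Z_i$ depends on no feature other than $X_i$. Replacing a feature therefore replaces a single triple $(X_i,R_i,Z_i)$, which proves (a).

For (b), condition on the probes and on the shared noise $G$ in \eqref{eq:Q}. The triples are then i.i.d., and each row of $R_i$ is uniform on $\{\pm1\}^k$. Define
\[
\mathrm{err}(\omega)=\E_{X,s}\Big|f(X,s)-\frac tk\sum_ls_l\ip{\omega_l}{\bar X}\Big|,\qquad
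\nu=\E_{X,s,\xi}\big|2\sigma\,\mathrm{Re}\ip G{O(X,s)\mathbf v}+\tau\xi_1\big|.
\]
For every tuple, $t$ times its population loss is within $\nu$ of its value of $\mathrm{err}$. Lemma~\ref{lem:fit} then gives, for any tuple $\omega^\circ$ determined by the probes,
\[
\E\,\mathrm{err}(\omega)\le\E\,\mathrm{err}(\omega^\circ)+2\E\nu+t\lambda\log D+\frac{4t}{\lambda Nb}.
\]
Since $\E\|\mathbf v\|^2=\tr\rho=1$, we have $\E\nu\le2\sigma+\tau=2\sigma+3\sigma^2\sqrt{tNb}$.

It remains to choose $\omega^\circ$. Let $U_l=\frac12(v_{2l-1}v_{2l-1}^*+\Pi v_{2l}v_{2l}^*\Pi)\succeq0$, so that $f(X,s)=\frac1k\sum_ls_l\ip{U_l}{\bar X}$. If $\tr U_l\le t$, put $\omega^\circ_l=U_l/t+(1-\tr U_l/t)\iota$. Otherwise put $\omega_l^\circ=\iota$. Then
\[
\mathrm{err}(\omega^\circ)\le\frac1k\sum_l\tr U_l\cdot\mathbf 1\{\tr U_l>t\}.
\]
Each $\tr U_l$ is the squared norm of a centered Gaussian vector and has mean $1$. Cauchy--Schwarz and Fact~\ref{fact:gauss} give $\E\,\mathrm{err}(\omega^\circ)\le(6e^{-t/4})^{1/2}\le3e^{-t/8}$. \qed

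\subsection{Proof of Theorem~\ref{thm:high}}

If $n<t$, the zero predictor satisfies the claimed bound, so assume $n\ge t$. The statement for general $\epsilon$ follows from the first statement by amplification.

\paragraph{Privacy.}
Let $S$ and $S'$ differ in one example, which lies in block $S_j$. Fix the randomness of stages $0,\dots,j-1$, and use it in both runs. The state $\rho_i$ depends only on blocks $S_0,\dots,S_i$, so $Y_0,\dots,Y_{j-1}$ agree in the two runs.

We claim that $\hel(\rho_j,\rho_j')\le\Delta_j$. For $j=0$ this is Lemma~\ref{lem:fit} with $\Lambda=2$. For $j\ge1$, the probes of stage $j-1$ agree in the two runs. By Lemma~\ref{lem:relearn}(a), each tuple computed in that stage moves by at most $\Delta_j$. By Fact~\ref{fact:hel}(c), so does each $\pi_{j-1,k}$, and then so does their padded average $\rho_j$.

Next fix the halving signs and the matrices $R_i$ of stage $j$, which do not depend on the data. This determines which probes survive at each level. Stage $j$ uses $\rho_j$ only through at most $t$ vectors: one vector $\mathbf v$ for each call to Algorithm~\ref{alg:relearn}, and $V_j$. Use the same Gaussians $g$ in both runs. The difference between the two versions of each vector is then a centered Gaussian vector with mean squared norm $\hel(\rho_j,\rho'_j)^2\le\Delta_j^2$. By Fact~\ref{fact:gauss}, except with probability $2te^{-t/4}$, all these differences have norm at most
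\[
\sqrt t\,\Delta_j=\kappa\sigma_j,\qquad\kappa=\frac1{3t^{3/2}}.
\]

Fix Gaussians $g$ for which this holds. The matrices $O(X_i,s)$ are built from $S_{j+1}$ and so agree in the two runs. The mechanisms applied to the different vectors use independent noise. By Lemma~\ref{lem:quad} and basic composition, the collection consisting of $Y_j$ and all labels of stage $j$ is $(1,4te^{-t/4})$-close between the runs.

In both runs, the output is the same randomized function of this collection. Averaging over what we fixed shows that the outputs are $(1,6te^{-t/4})$-close. By \eqref{eq:t}, the algorithm is $(1,\delta)$-DP.

\paragraph{Error of one stage.}
Let $X$ be a fresh feature, and define
\[
e_j=\E\big|\ip{\rho_j-Y_jY_j^*-t^2\rho_{j+1}}{\bar X}\big|.
\]
Write $b=b_{j+1}$, and let $A_k$ be the average of $vv^*$ over the probes when $k$ of them remain. Then $A_b=V_jV_j^*$ and $\ip{t^2\rho_{j+1}}{\bar X}=t\sum_k\ip{\pi_{j,k}}{\bar X}$. The quantity inside the absolute value is therefore
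\begin{equation}\label{eq:decomp}
\ip{\rho_j-A_M}{\bar X}+\ip{V_jV_j^*-Y_jY_j^*}{\bar X}+\sum_k\ip{A_{2k}-A_k-t\pi_{j,k}}{\bar X}.
\end{equation}
We bound the three parts conditionally on $\rho_j$.

The first part has mean zero and variance at most $2\|\sqrt{\rho_j}\bar X\sqrt{\rho_j}\|_F^2/M\le2/M$.

The second part equals $-2\sigma_j\mathrm{Re}\tr(G_j^*\bar XV_j)-\sigma_j^2\tr(G_j^*\bar XG_j)$. The linear term has second moment at most $4\sigma_j^2\,\E\|V_j\|_F^2=4\sigma_j^2$. The variable $\tr(G_j^*\bar XG_j)$ has mean $2b\tr\bar X=0$ and variance $4b\|\bar X\|_F^2\le8br$. So the second part has expected absolute value at most $2\sigma_j+3\sigma_j^2\sqrt{br}$.

By \eqref{eq:halve}, the summand for $k$ in the third part is $f(X,s)-\frac tk\sum_ls_l\ip{\omega_l}{\bar X}$. The $2k$ current probes are i.i.d., since earlier halvings ignored their values. The block $S_{j+1}$ is independent of them and of $\rho_j$, and $s$ is drawn after $\omega$ is computed. Hence Lemma~\ref{lem:relearn}(b) applies.

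There are fewer than $t$ summands. Using \eqref{eq:t}, we obtain
\begin{equation}\label{eq:stage}
e_j\le\sqrt{\frac2M}+2\sigma_j+3\sigma_j^2\sqrt{br}+t\left(\frac1{\sqrt M}+4\sigma_j+6\sigma_j^2\sqrt{tNb}+t^2\lambda_{j+1}+\frac{4t}{\lambda_{j+1}Nb}\right).
\end{equation}

\paragraph{Total error.}
The definition of $\lambda$ gives $1/(\lambda N)\le\lambda$ and $\sqrt{r+N}/(\lambda N)^2=\lambda$. Together with \eqref{eq:params} and $t^{2j}\le M^{1/6}$, this gives
\[
\frac{t^{2j}}{\sqrt M}\le M^{-1/3}\le\lambda,\qquad t^{2j}\sigma_j\le6t^2\lambda,\qquad t^{2j}\lambda_{j+1}=\frac\lambda{t^2},\qquad\frac{t^{2j}}{\lambda_{j+1}Nb_{j+1}}\le\lambda,
\]
and
\[
t^{2j}\sigma_j^2\sqrt{b_{j+1}}\sqrt{r+N}=36\,t^{2j+(4-8j)+(6j+6)}\lambda=36\,t^{10}\lambda.
\]
Substituting in \eqref{eq:stage} yields $t^{2j}e_j=O(t^{12}\lambda)$. Since $\rho_{J+1}=\iota$ predicts zero, telescoping gives
\[
\E\big|\ip{\rho_0}{\bar X}-h(X)\big|\le\sum_{j=0}^Jt^{2j}e_j=O(t^{13}\lambda).
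\]
By Lemma~\ref{lem:fit}, the expected excess risk of $\rho_0$ is at most $\lambda\log D+4/(\lambda N)=O(t\lambda)$. The loss is $1$-Lipschitz, so $h$ has expected excess risk $O(t^{13}\lambda)$. Finally, $N\ge n/(2t)$ implies $\lambda\le(2t)^{2/3}(r+n)^{1/6}/n^{2/3}$. \qed

\section{Missing Proofs from Section~\ref{sec:lower} (Lower Bounds)}\label{app:lower}

In this appendix $\cA$ is an $(\epsilon,\delta)$-DP algorithm on $n$ examples, $\delta\le1/(2000n)$, and the loss is the absolute loss. We set $\sgn(0)=1$.

\subsection{The Euclidean Terms}

The construction below follows the lower bounds of \cite{SSTT21,ABGMU22}, with Pauli matrices in place of coordinate vectors.

\begin{lemma}\label{lem:pauli}
On some realizable distribution, $\cA$ has expected risk $\Omega(\min\{1,1/\sqrt{n\epsilon},d/(n\epsilon)\})$.
\end{lemma}
\begin{proof}
Let $d_0$ be the largest power of two that is at most $d$, and let $p=\min\{d_0^2,\lceil n\epsilon\rceil\}$. Take distinct $d_0\times d_0$ Pauli matrices $P_1,\dots,P_p$, padded with zeros. They have norm $1$ and satisfy $\ip{P_a}{P_{a'}}=d_0\mathbf 1\{a=a'\}$. For uniform $w\in\{\pm p^{-1/2}\}^p$, let $W=\sum_aw_aP_a/d_0$. Then $\ip W{P_a}=w_a$ and $\|W\|_1\le\sqrt{d_0}\|W\|_F=1$.

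Let $\mu=\min\{1,p/(8n\epsilon)\}$. An example equals $(P_a,w_a)$ with probability $\mu/p$ for each $a$, and $(0,0)$ otherwise. Flipping $w_a$ changes $n\mu/p\le\min\{n,1/(8\epsilon)\}$ examples in expectation. Each change moves the output by at most $2\epsilon+\delta$ in total variation. The two output laws are therefore within $1/4+n\delta\le1/2$ of each other.

Since $|z-w_a|+|z+w_a|\ge2/\sqrt p$ for all $z$, it follows that $\E|h(P_a)-w_a|\ge1/(2\sqrt p)$. The expected risk, averaged over $w$, is thus at least $\mu/(2\sqrt p)$, which has the claimed order.
\end{proof}

\subsection{Reducing the Sample Size}

The next lemma is a variant of the resampling reduction in \cite{BFTT19}.

\begin{lemma}\label{lem:resample}
Let $N\ge\max\{2,n\epsilon\}$. The algorithm that draws $n$ examples with replacement from a dataset of size $N$ and runs $\cA$ on them is $(3,\delta')$-DP, where $\delta'=28n\delta/N\le0.014/N$.
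\end{lemma}
\begin{proof}
Let two datasets differ at index $j$, and let $T$ count the draws of $j$. Its mean is $\mu=n/N\le1/\epsilon$. Redraw those $T$ indices uniformly from $[N]\setminus\{j\}$. The resulting sequence is uniform on $([N]\setminus\{j\})^n$ and independent of $T$. Let $p_0$ be the probability of an output event $\mathcal E$ on this sequence. It is the same for both datasets.

Write $\P,\P'$ for probabilities under the two datasets. Group privacy gives
\[
\P[\mathcal E\mid T]\le e^{T\epsilon}p_0+Te^{(T-1)\epsilon}\delta,\qquad\P'[\mathcal E\mid T]\ge e^{-T\epsilon}p_0-T\delta.
\]
The binomial variable $T$ satisfies $\E e^{T\epsilon}\le e^2$, $\E[Te^{(T-1)\epsilon}]\le\mu e^2$ and $\E e^{-T\epsilon}\ge e^{-1}$. Hence $\P[\mathcal E]\le e^3\P'[\mathcal E]+(e^3+e^2)\mu\delta$.
\end{proof}

\subsection{Noisy Hidden Matchings}

Fix an integer $p\ge1$ and $\beta\in(0,1]$. Let $K=2\log(2000p)$, and let $N\ge K$ be an integer. Draw independent $\theta,\eta\sim N(0,I_p)$. Call a vector \emph{flat} if all its squared entries are at most $K$. Each of $\theta,\eta$ is flat with probability at least $0.999$.

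A \emph{record} is a tuple $\mathsf r=(s,\pi,z,w)$ generated from the following independent variables: a uniform sign $s$, a uniform permutation $\pi$ of $[p]$, signs $z_1,\dots,z_p$ of mean $1/100$, and $\xi\sim N(0,I_p)$. Its last component is
\[
w_a=s\beta\theta_a\eta_{\pi(a)}+\xi_a,\qquad a\in[p].
\]
Put $x_a=z_a\sgn(w_a)$. Let $X(\mathsf r)$ be the symmetric $2p\times2p$ matrix with $x_a$ in positions $(a,p+\pi(a))$ and $(p+\pi(a),a)$, and zeros elsewhere. It has norm $1$ and ranges over a finite set.

Given $\theta,\eta,s,\pi$, the signs $x_a$ are independent, with means
\begin{equation}\label{eq:bias}
s\,m_a\sgn(\theta_a)\sgn(\eta_{\pi(a)}),\qquad m_a=\tfrac1{100}\,\P_\xi\big[|\xi_a|\le\beta|\theta_a\eta_{\pi(a)}|\big].
\end{equation}
If $\theta$ and $\eta$ are flat, then $m_a\le\bar m:=\min\{1,\beta K\}/100$.

Let $\mathbf r=(\mathsf r_1,\dots,\mathsf r_N)$ consist of records that are i.i.d.\ given $\theta,\eta$. Let $\Gamma$ be the output of a $(3,\delta')$-DP algorithm on $\mathbf r$, with finite range and $\delta'\le0.014/N$. We write $P(o\mid\cdot)$ for the conditional probability that $\Gamma=o$.

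\begin{lemma}\label{lem:info}
With probability at least $0.95$, both $\theta$ and $\eta$ are flat and
\[
P(\Gamma\mid\theta,\eta)\le e^{\mathcal I}P(\Gamma),\qquad\mathcal I=90N(1+N\beta^2K).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: information about the records.} This step is a simple form of the max-information bound of \cite{RRST16}. Let $P_i=P(\cdot\mid\theta,\eta,\mathsf r_1,\dots,\mathsf r_i)$. Averaging the privacy inequality over a replacement for $\mathsf r_i$ and over the later records gives $P_i(\mathcal E)\le e^3P_{i-1}(\mathcal E)+\delta'$ for all $\mathcal E$. For $\mathcal E=\{o:P_i(o)>2e^3P_{i-1}(o)\}$, this implies $P_i(\mathcal E)\le2\delta'$. By a union bound over $i$, except with probability $2N\delta'\le0.028$,
\begin{equation}\label{eq:maxinfo}
P(\Gamma\mid\mathbf r)\le e^{4N}P(\Gamma\mid\theta,\eta).
\end{equation}

\emph{Step 2: information about one hidden vector.} Fix a flat $\eta$. Put $A=1+N\beta^2K$ and $\varrho=\sqrt{1-1/A}$, so that $1-\varrho\ge1/(2A)$.

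We use Gaussian hypercontractivity \cite{Nel73,OD14} in the following form. Suppose the pairs $(\theta_a,\theta'_a)$ are independent, and each is jointly Gaussian with correlation in $[0,\varrho]$. Then $\E[F(\theta)F'(\theta')]\le\|F\|_{1+\varrho}\|F'\|_{1+\varrho}$ for all nonnegative $F,F'$.

Condition also on the components $(s,\pi,z)$ of all records. The $a$-th coordinates of the vectors $w$ are then observations $c_{ia}\theta_a+\xi_{ia}$ with known coefficients satisfying $\sum_ic_{ia}^2\le A-1$. The statistics $\theta'_a=\sum_ic_{ia}w_{ia}$ are sufficient for $\theta$, and $\theta'_a$ has correlation at most $\varrho$ with $\theta_a$. Replace a function of $\mathbf r$ by its conditional expectation given $\theta'$, apply hypercontractivity, and average over $(s,\pi,z)$ by Jensen's inequality. Conditionally on $\eta$, this gives
\begin{equation}\label{eq:hyper}
\E[F(\theta)F'(\mathbf r)]\le\|F\|_{1+\varrho}\|F'\|_{1+\varrho}.
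\end{equation}

Fix an output $o$. Define $U(\theta)=P(o\mid\theta,\eta)/P(o\mid\eta)$ and $V(\mathbf r)=P(o\mid\mathbf r)/P(o\mid\eta)$. Both have mean $1$, and conditioning on $\Gamma=o$ reweights the law of $(\theta,\mathbf r)$ by $V$. For an integer $l\ge0$, the conditional probability that $e^l\le U<e^{l+1}$ and \eqref{eq:maxinfo} holds is therefore at most
\begin{align*}
\E\big[\mathbf 1\{U\ge e^l\}\,V\,\mathbf 1\{V\le e^{l+1+4N}\}\big]
&\le\exp\left(\frac{-l+\varrho(l+1+4N)}{1+\varrho}\right)\\
&\le\exp\left(2N+\frac12-\frac l{4A}\right).
\end{align*}
The first inequality uses \eqref{eq:hyper}, Markov's inequality for $U$, and $\E[V^{1+\varrho}\mathbf 1\{V\le c\}]\le c^\varrho$.

Let $l_0=\lceil40NA\rceil$. The sum of these bounds over $l\ge l_0$ is at most $5Ae^{1/2-8N}\le0.001$, because $A\le1+N^2$ and $N\ge2$. So the probability that $\eta$ is flat, \eqref{eq:maxinfo} holds, and $P(\Gamma\mid\theta,\eta)>e^{l_0}P(\Gamma\mid\eta)$ is at most $0.001$. The same bound holds with $\theta$ and $\eta$ exchanged.

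\emph{Step 3: both hidden vectors.} Since $\theta$ and $\eta$ are independent,
\[
\E\,\frac{P(\Gamma\mid\theta)P(\Gamma\mid\eta)}{P(\Gamma\mid\theta,\eta)P(\Gamma)}\le\sum_o\frac{\E P(o\mid\theta)\,\E P(o\mid\eta)}{P(o)}=1.
\]
The ratio on the left is thus at most $100$ except with probability $0.01$. The total failure probability so far, including flatness, is at most $0.028+0.002+0.002+0.01<0.05$. Outside these events,
\[
P(\Gamma\mid\theta,\eta)^2\le e^{2l_0}P(\Gamma\mid\theta)P(\Gamma\mid\eta)\le100e^{2l_0}P(\Gamma\mid\theta,\eta)P(\Gamma).
\]
Since $2l_0+\log100\le90NA$, the lemma follows.
\end{proof}

The next lemma adapts the Fourier argument of \cite{GKKRW07} to noisy edges.

\begin{lemma}\label{lem:match}
Suppose $\beta K\mathcal I\le\sqrt p$. Let $F(\theta,\eta)\in[0,e^{\mathcal I}]$ have mean at most $1$ and vanish unless $\theta,\eta$ are flat. For a record $\mathsf r$ with sign $s$, and any $\{\pm1\}$-valued function $g$,
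\[
\big|\E[F(\theta,\eta)\,s\,g(X(\mathsf r))]\big|\le0.06.
\]
\end{lemma}
\begin{proof}
Condition on the absolute values of the entries of $\theta$ and $\eta$, and assume both vectors are flat. Then $F$ is a function on $\{\pm1\}^{p}\times\{\pm1\}^p$, with Fourier coefficients $\hat F(B,B')$ for $B,B'\subseteq[p]$. Let $\bar F$ be the larger of $1$ and its conditional mean, and let $\mathsf W_i$ be its Fourier weight at degree $i$.

The Bonami--Beckner inequality \cite{OD14} states that $\sum_i\kappa^i\mathsf W_i\le\|F\|_{1+\kappa}^2$ for $\kappa\in[0,1]$. The right side is at most $e^{2\kappa\mathcal I}\bar F^2$. Taking $\kappa=\min\{1,j/\mathcal I\}$ gives
\begin{equation}\label{eq:level}
\mathsf W_{2j}\le\bar F^2\big(e\max\{1,\mathcal I/j\}\big)^{2j}.
\end{equation}

For fixed $\pi$, expand $g(X(\mathsf r))=\sum_B\hat g_\pi(B)\prod_{a\in B}x_a$. By \eqref{eq:bias}, the conditional expectation of $Fsg$ is
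\[
\sum_{|B|\text{ odd}}\hat g_\pi(B)\,\hat F(B,\pi(B))\prod_{a\in B}m_a.
\]
We have $\sum_B\hat g_\pi(B)^2=1$, and $\pi(B)$ is a uniform set of size $|B|$. By Cauchy--Schwarz, the average over $\pi$ of the square of this expression is at most
\[
\sum_{j=1}^p\bar m^{2j}\binom pj^{-1}\mathsf W_{2j}\le\bar F^2\sum_{j\ge1}\Big(e^2\bar m^2\max\{1,\mathcal I^2/p\}\Big)^j\le(0.03\,\bar F)^2.
\]
Here we used \eqref{eq:level}, the bound $\binom pj\ge(p/j)^j$, and $\bar m\max\{1,\mathcal I/\sqrt p\}\le1/100$. Averaging over the absolute values and using $\E\bar F\le2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $d=O(1)$ or $n\epsilon=\Omega(d)$, then $\min\{1,d^{1/6}/(n\epsilon)^{2/3}\}=O(1/\sqrt{n\epsilon})$, and Lemma~\ref{lem:pauli} proves the theorem. So set $p=\lfloor d/3\rfloor$ and $N=\lceil\max\{n\epsilon,K\}\rceil$, and assume $N\le p/500$. Define
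\[
\beta=\min\left\{1,\frac{p^{1/6}}{100KN^{2/3}}\right\},\qquad\gamma=\tfrac1{100}\,\P\big[|\xi_1|\le\beta|\theta_1\eta_1|\big]=\Omega(\beta).
\]
Since $p^{1/6}/K^{5/3}$ is bounded below by a positive constant,
\[
\gamma=\Omega\left(\min\left\{1,\frac{d^{1/6}}{(n\epsilon)^{2/3}\log d}\right\}\right).
\]
In view of Lemma~\ref{lem:pauli}, it suffices to show that $\cA$ cannot have expected risk at most $\gamma/1000$ on every realizable distribution. Suppose that it does.

\paragraph{A realizable dataset.}
Let $f_0,\dots,f_N$ be the standard basis of $\R^{N+1}$, and let $B_i=f_0f_i^\top+f_if_0^\top$. Turn the record $\mathsf r_i$, with sign $s_i$, into the example
\[
\big(X(\mathsf r_i)\oplus B_i,\ s_i\gamma/2\big).
\]
The feature has norm $1$ and dimension $2p+N+1\le d$, and we pad it with zeros.

Let $\psi=(\sgn\theta,\sgn\eta)/\sqrt{2p}$ and $\zeta_i=s_i\gamma-\psi^\top X(\mathsf r_i)\psi$. For any record,
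\[
\psi^\top X(\mathsf r)\psi=\frac1p\sum_ax_a\sgn(\theta_a)\sgn(\eta_{\pi(a)}).
\]
Given only $s$ and $\pi$, the summands are i.i.d.\ signs of mean $s\gamma$. Hence $\E\|\zeta\|^2\le N/p$, and $\|\zeta\|\le1$ with probability at least $0.998$. In that case the matrix
\[
W=\tfrac12\psi\psi^\top\oplus\tfrac14\sum_i\zeta_iB_i
\]
has trace norm $\frac12+\frac12\|\zeta\|\le1$ and predicts exactly $s_i\gamma/2$ on example $i$. The uniform distribution on the $N$ examples is then realizable.

\paragraph{Accuracy implies prediction of a fresh sign.}
Run $\cA$ on $n$ draws from this distribution, and let $h$ be its output. Let $\Gamma$ be the finite table $\Gamma_i(X)=\sgn h(X\oplus B_i)$, where $i\in[N]$ and $X$ ranges over the possible values of $X(\mathsf r)$. By Lemma~\ref{lem:resample}, $\Gamma$ is a $(3,\delta')$-DP function of the records.

A wrong sign costs at least $\gamma/2$ in absolute loss. Including the probability that $\|\zeta\|>1$, we get
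\[
\frac1N\sum_i\P[\Gamma_i(X(\mathsf r_i))\ne s_i]\le0.002+0.002.
\]
Fix an index $i$ whose term is at most $0.004$. Let $\mathsf r$ be a fresh record for the same $\theta,\eta$, with sign $s$. Comparing with the run in which $\mathsf r$ replaces $\mathsf r_i$ gives
\[
\P[\Gamma_i(X(\mathsf r))\ne s]\le0.004e^3+\delta'\le0.09.
\]
Therefore $\E[s\,\Gamma_i(X(\mathsf r))]\ge0.82$.

\paragraph{Privacy rules this out.}
Since $N\le p$, we have $\beta KN\le\sqrt p/100$. Also $\beta^3K^2N^2\le10^{-6}\sqrt p$. Hence
\[
\beta K\mathcal I=90(\beta KN+\beta^3K^2N^2)\le\sqrt p.
\]
For each output $o$, let $F_o(\theta,\eta)=P(o\mid\theta,\eta)/P(o)$ if this ratio is at most $e^{\mathcal I}$ and both vectors are flat. Otherwise let $F_o=0$. Then $F_o$ satisfies the hypotheses of Lemma~\ref{lem:match}.

Given $\theta,\eta$, the fresh record is independent of $\Gamma$. Lemmas~\ref{lem:info} and \ref{lem:match} therefore give
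\[
\E[s\,\Gamma_i(X(\mathsf r))]\le0.05+\sum_oP(o)\,\E\big[F_o(\theta,\eta)\,s\,o_i(X(\mathsf r))\big]\le0.11.
\]
This contradicts the lower bound of $0.82$. \qed

\end{document}
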